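# Universal Routability of Strongly Connected Information Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a network with several source-sink pairs, coding at the nodes can achieve rates that no multicommodity flow supports. This paper asks on which topologies that never happens, whatever the channel capacities and at whichever nodes the sources and sinks are placed. The question is settled for strongly connected, directed, errorless networks with independent unicast messages and causal codes. It is shown that such a network is *universally routable* if and only if it contains no subdivision of four explicit digraphs, each with at most five vertices. An equivalent description, in terms of rings with non-crossing chords, can be tested in polynomial time. On every other strongly connected topology, two suitably placed pairs with suitable capacities beat routing by a factor arbitrarily close to 3/2, using only modulo-2 addition. The main tool is an outer bound, valid for nonlinear causal codes on any digraph, that is obtained from a partially ordered family of cuts.

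## 1 Introduction

An $n$-pairs network carries $n$ independent messages, each from its own source to its own sink. If nodes only forward data, then the attainable rates are those of a multicommodity flow. It has been known since [1] that nodes which combine their inputs can do better. It is therefore natural to ask which networks allow information to be treated as a fluid without any loss of rate.

Nair [12] posed this as a structural question: on which directed networks does achievability imply routability for *every* choice of capacities? He gave a sufficient condition, downward dominance, and left open the search for a tight one. He also observed that some topologies, such as directed cycles joined in a tree, are routable wherever the terminals are attached. This extended results for single cycles in [4, 8]. Another sufficient condition, for acyclic networks, was found in [11]. The related question of when cut conditions guarantee a directed two-commodity flow is resolved in [3].

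For undirected networks, it has recently been shown that coding can beat routing [17]. The undirected graphs on which it never does are characterised by finitely many forbidden minors [9]. That result rests on the graph minor theorem, and the list of minors is unknown.

This paper gives a tight and explicit condition for the placement-free form of Nair's question on strongly connected digraphs. These are exactly the topologies in which any node may be asked to send to any other. The main result (Thm. 4.3) is that four small digraphs account for every coding advantage that such a network can have. If none of them is present, then no causal code beats routing, for any number of pairs.

The codes on the four digraphs are familiar. They are the two-way relay code [16] and cyclic forms of the butterfly and the grail, which govern two-pair acyclic networks at unit rates [14, 15]. The difficulty lies in showing that nothing else can help. Functional dependences among signals, on which informational dominance [4] is built, are insufficient for this (Sect. 6.3). The proof instead introduces *cut posets* (Def. 5.1), in which a chain of nested cuts shares the capacity of an arc, while a message is counted once for each member of an antichain. The resulting bound (Thm. 5.2) is then matched to every shortest-path metric of the network by an explicit construction.

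Networks that are not strongly connected, and routability for one prescribed placement, are not characterised here.

### 1.1 Notation and Basic Terminology

- Entropy and mutual information are written $\mathrm H[\cdot]$ and $\mathrm I[\cdot\,;\cdot]$. For an index set $J$, $X_J$ denotes $(X_i)_{i\in J}$.
- A digraph $G=(V,A)$ is finite, has at least two vertices, and has no loops or parallel arcs. Opposite arcs are allowed. The arc with tail $u$ and head $v$ is written $(u,v)$ or $uv$.
- Walks, paths and cycles are directed. A digraph is *strongly connected* if each vertex has a path to every other.
- A set $U\subseteq V$ *separates* $(s,t)$ if $t\in U$ and $s\notin U$. An arc $(u,v)$ *enters* $U$ if $U$ separates $(u,v)$. The set of arcs entering $U$ is $\mathrm{IN}(U)$.
- A *length function* $\ell$ assigns a nonnegative integer $\ell_\alpha$ to each arc $\alpha$. The least length of a path from $s$ to $t$ is $d(s,t)$.
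- In a partially ordered set (poset), a *chain* is a set of pairwise comparable elements, and an *antichain* is a set of pairwise incomparable ones.

## 2 Problem Formulation

Let $G=(V,A)$ be a digraph whose arcs are errorless channels with finite capacities $c_\alpha>0$. A *placement* is a list of pairs $(\sigma_i,\tau_i)$, $i=1,\dots,n$, of vertices with $\sigma_i\ne\tau_i$. Different pairs may share vertices. The message $X_i$ originates at $\sigma_i$ and is wanted at $\tau_i$. The messages are finite-valued and mutually independent.

**Definition 2.1 (Causal Code).** A *causal code* consists of a fixed sequence of arcs $\alpha_1,\dots,\alpha_K$ and symbols $Z_1,\dots,Z_K$. The symbol $Z_k$ is sent on $\alpha_k$. It is a function of the messages originating at the tail of $\alpha_k$ and of the symbols $Z_j$, $j<k$, received there.

The tuple of all symbols sent on $\alpha$ is denoted $S_\alpha$. The tuple of all messages originating at $\tau_i$ and all symbols received there is denoted $Y_i$. ◇

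**Remark:** Any scheme that runs for a finite time, with a positive delay at each vertex, has this form. The *setwise causality* of [12] is a weaker requirement, which admits instantaneous loops that no schedule can realise. Section 6.3 shows that Thm. 4.3 would be false under that requirement.

**Definition 2.2 (Achievability).** A rate vector $r\in\mathbb R_{\ge0}^n$ is *achievable* if for each $\varepsilon>0$ there exist a block length $N\ge 1$, messages and a causal code such that

$$
\mathrm I[X_i;Y_i]\ge N(r_i-\varepsilon)\quad\forall i,\qquad \mathrm H[S_\alpha]\le N(c_\alpha+\varepsilon)\quad\forall\alpha\in A. \tag{1}
$$

◇

**Remark:** These requirements are deliberately weak. They are met by zero-error codes with the usual bounds on alphabet sizes and, by Fano's inequality, by codes with vanishing error probability. The codes constructed below make no errors, so the main result is the same under each of these conventions.

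A rate vector $r$ is *routable* if there is a feasible multicommodity flow for it. This means that the paths $\pi$ from $\sigma_i$ to $\tau_i$ can be given weights $f_{i,\pi}\ge0$ with

$$
\sum_\pi f_{i,\pi}=r_i\quad\forall i,\qquad \sum_i\sum_{\pi\ni\alpha}f_{i,\pi}\le c_\alpha\quad\forall \alpha\in A .
$$

Routable vectors are achievable, by dividing uniformly random bits among the paths.

**Definition 2.3 (Universal Routability).** A digraph is *universally routable* if, for every $n$, every placement and all capacities, each achievable rate vector is routable. ◇

## 3 Preliminary Notions

The first tool is the dual criterion for the existence of a flow.

**Theorem 3.1 (Length Criterion [5, 13]).** On a strongly connected digraph, $r$ is routable iff every length function satisfies

$$
\sum_{\alpha\in A}\ell_\alpha c_\alpha\ \ge\ \sum_{i=1}^n r_i\,d(\sigma_i,\tau_i). \tag{2}
$$

**Remark:** The criterion is usually stated for nonnegative real lengths. Integers suffice, by continuity and scaling.

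A *subdivision* of a digraph is obtained by replacing arcs with paths of the same direction, whose interior vertices are new. Every digraph counts as a subdivision of itself.

A *block* of $G$ is a maximal connected subgraph with no cut vertex of its own, directions being ignored. Suppose that $G$ is strongly connected. Each arc then lies on a cycle, and each cycle lies within one block, so every block is strongly connected. For a block $B$, let $\kappa_B(v)$ be the vertex of $B$ nearest to $v$ in the underlying undirected graph. The two ends of an arc outside $B$ have the same image under $\kappa_B$. All paths from $s$ to $t$ traverse the same blocks and pass between them at the same vertices. Hence

$$
d(s,t)=\sum_B d_B\big(\kappa_B(s),\kappa_B(t)\big), \tag{3}
$$

where $d_B$ denotes distance within $B$.

## 4 Main Result

The characterisation has two forms. The first lists what must be absent.

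**Definition 4.1 (Obstructions).** Begin with the cycle $u\to v\to w\to u$. The digraph $\Theta_0$ is obtained by adding a path $v\to a\to u$. For $j=1,2,3$, the digraph $\Theta_j$ is obtained by adding a path $v\to a\to b\to u$ and then reversing its $j$-th arc. Thus the added parts are

$$
\begin{aligned}
\Theta_0&:\ v\to a\to u, &\qquad \Theta_1&:\ v\leftarrow a\to b\to u,\\
\Theta_2&:\ v\to a\leftarrow b\to u, & \Theta_3&:\ v\to a\to b\leftarrow u .
\end{aligned}
$$

◇

The second form describes what remains. A *ring* is a digraph with a distinguished cycle through all its vertices. Draw this cycle clockwise on a circle, so that the vertices divide the circle into *segments*. For distinct vertices $u,v$, let $[u,v]$ be the set of segments traversed in going clockwise from $u$ to $v$. A point of the circle is said to lie in $[u,v]$ if it is interior to one of these segments. The following terms are used throughout.

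- The *span* of an arc $(u,v)$ is $[u,v]$. Its *rear* is the complementary set $[v,u]$.
- The arcs of the distinguished cycle are *ring arcs*. Any other arc that is opposite to a ring arc is a *return arc*. The remaining arcs are *chords*.
- A segment is *two-way* if it has a return arc, and *one-way* otherwise.
- Two arcs *cross* if they have four distinct ends that alternate around the circle.
- A *backward triple* is a walk of three arcs whose rears are pairwise disjoint.

A ring arc has all but one segment in its rear, so it is never part of a backward triple.

**Definition 4.2 (Admissible Ring).** A ring is *admissible* if no two of its arcs cross and no backward triple contains a chord. ◇

**Theorem 4.3 (Universal Routability).** For a strongly connected digraph $G$, the following are equivalent.

- (a) $G$ is universally routable.
- (b) No subgraph of $G$ is a subdivision of $\Theta_0$, $\Theta_1$, $\Theta_2$ or $\Theta_3$.
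- (c) Every block of $G$ is an admissible ring, for some choice of distinguished cycle.

If these conditions fail, then for each $\delta>0$ there are two pairs and positive capacities with the following property. The rates $(1,1)$ are achieved by a zero-error binary linear code, but no common rate above $2/3+\delta$ is routable.

**Remarks:** Thus if any causal code, for any number of pairs, has an advantage on a strongly connected topology, then a two-pair binary code has a substantial one on the same topology.

Condition (c) can be tested in polynomial time. A block on two vertices is a cycle, and is admissible. A larger block must be outerplanar, and its underlying graph then has a unique Hamiltonian cycle, namely the outer boundary. It remains to try both orientations of this cycle and inspect the triples of arcs.

## 5 Proof of Theorem 4.3

The implications (a)⇒(b) and (b)⇒(c) are proved in Sects. 5.1 and 5.2. The implication (c)⇒(a) is harder. It uses the outer bound of Sect. 5.3, the counting lemma of Sect. 5.4 and the construction of Sect. 5.5.

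### 5.1 Coding on the Obstructions

Let $X_1,X_2$ be independent uniform bits. The table gives a placement and a code on each obstruction.

| | Pair 1 | Pair 2 | Arcs carrying $X_1$ | Arcs carrying $X_2$ | Arcs carrying $X_1\oplus X_2$ | Bottlenecks |
|---|---|---|---|---|---|---|
| $\Theta_0$ | $(w,a)$ | $(a,w)$ | $wu$ | $au$ | $uv,vw,va$ | $uv$ |
| $\Theta_1$ | $(b,w)$ | $(a,u)$ | $vw,wu$ | $ab,av$ | $bu,uv$ | $bu,vw$ |
| $\Theta_2$ | $(w,a)$ | $(b,w)$ | $wu$ | $bu,ba$ | $uv,vw,va$ | $uv$ |
| $\Theta_3$ | $(w,a)$ | $(v,b)$ | $va,ab$ | $vw$ | $wu,uv,ub$ | $wu,va$ |

In $\Theta_0$ and $\Theta_2$, the sums are sent last. In $\Theta_1$ and $\Theta_3$, the order is $X_2$, then the sums, then $X_1$. Each code is causal, and each sink recovers its bit.

In $\Theta_0$ and $\Theta_2$, every path of either pair uses the bottleneck. With unit capacities, a routable common rate is therefore at most $1/2$. In $\Theta_1$ and $\Theta_3$, pair 1 must use both bottlenecks and pair 2 must use at least one. A routable common rate is then at most $2/3$.

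Now suppose that $G$ contains a subdivision of an obstruction. Give its arcs capacity 1, and give all other arcs capacity $\delta/|A|$. The code still works, with the new vertices acting as relays. Paths that leave the subdivision carry total flow at most $\delta$, so no common rate above $2/3+\delta$ is routable. This proves (a)⇒(b) and the last assertion of the theorem.

### 5.2 Structure of the Blocks

Assume (b). Let $B$ be a block and $C$ a longest cycle in $B$.

*The cycle $C$ contains every vertex of $B$.* This is an ear argument of the kind used for bispindles in [2]. Suppose that $W$ is a component of $B$ with the vertices of $C$ deleted, directions being ignored. Call a vertex of $C$ an *entry* of $a\in W$ if it has a path to $a$ whose other vertices lie in $W$. Define *exits* in the same way, using paths from $a$. By strong connectivity, every $a\in W$ has an entry and an exit.

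Suppose that, for each $a\in W$, all its entries and exits were one and the same vertex. That vertex would agree for the two ends of any arc within $W$. It would then be the only neighbour of $W$ on $C$, and hence a cut vertex of $B$, which is impossible.

Consequently there is a path through $W$ from a vertex $v$ of $C$ to a different vertex $u$ of $C$. If $u$ immediately follows $v$ on $C$, this path yields a longer cycle. Otherwise the path and $C$ form a subdivision of $\Theta_0$. Both are contradictions, so $B$ is a ring with cycle $C$.

*No two arcs cross.* Two crossing arcs can be labelled $(v,a)$ and $(w,u)$ so that $v,w,a,u$ are in clockwise order. Together with the paths in $C$ from $v$ to $w$, from $a$ to $u$ and from $u$ to $v$, they form a subdivision of $\Theta_0$.

*No backward triple contains a chord.* Suppose that one contains the chord $(u,v)$. The path in $C$ from $v$ to $u$ has an interior vertex $w$. The other two arcs of the triple have disjoint rears within $[u,v]$. With $u,b,a,v$ in clockwise order, there are three possibilities.

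1. The triple is $ab,bu,uv$. Add the path in $C$ from $a$ to $v$.
2. The triple is $bu,uv,va$. Add the path in $C$ from $b$ to $a$.
3. The triple is $uv,va,ab$. Add the path in $C$ from $u$ to $b$.

Together with the path through $w$, this gives a subdivision of $\Theta_1$, $\Theta_2$ or $\Theta_3$ respectively, or of $\Theta_0$ if the ends of the added path coincide. Hence (c) holds.

### 5.3 The Cut-Poset Bound

The following notion is the basis of the converse. It makes sense on any digraph.

**Definition 5.1 (Cut Poset).** A *cut poset* for a length function $\ell$ is a finite poset, together with a set $U_p\subseteq V$ for each element $p$, such that

1. $p\prec q$ implies $U_p\subseteq U_q$, and
2. for each arc $\alpha$, the set $\{p:\alpha\in\mathrm{IN}(U_p)\}$ is covered by at most $\ell_\alpha$ chains.

On a strongly connected digraph, a cut poset is *tight* if, for all distinct $s,t\in V$, it has an antichain of at least $d(s,t)$ elements whose sets separate $(s,t)$. ◇

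**Theorem 5.2 (Cut-Poset Bound).** In a cut poset for $\ell$, let $D_i$ be an antichain whose sets separate $(\sigma_i,\tau_i)$, for $i=1,\dots,n$. Then every causal code satisfies

$$
\sum_{\alpha\in A}\ell_\alpha\,\mathrm H[S_\alpha]\ \ge\ \sum_{i=1}^n|D_i|\;\mathrm I[X_i;Y_i]. \tag{4}
$$

*Proof.* For each element $p$, put

$$
J_p=\{i:p\in D_i\},\qquad M_p=\{i:\sigma_i\in U_p\}\cup\bigcup_{q\prec p}J_q .
$$

Since each $D_i$ is an antichain of separating sets, $J_p\cap M_p=\emptyset$. Moreover,

$$
p\prec q\ \Longrightarrow\ M_p\cup J_p\subseteq M_q. \tag{5}
$$

Let $T_p$ be the tuple of all symbols received at vertices of $U_p$, and let $T_p^k$ consist of those with index less than $k$. For $\alpha\in\mathrm{IN}(U_p)$, define

$$
h_\alpha(p)=\sum_{k:\,\alpha_k=\alpha}\mathrm H\big[Z_k\mid T_p^k,X_{M_p}\big],\qquad
h'_\alpha(p)=\sum_{k:\,\alpha_k=\alpha}\mathrm H\big[Z_k\mid T_p^k,X_{M_p\cup J_p}\big].
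$$

Expand $\mathrm H[T_p\mid X_{M_p}]$ and $\mathrm H[T_p\mid X_{M_p\cup J_p}]$ by the chain rule, in order of transmission. A symbol $Z_k$ sent from within $U_p$ is a function of $(T_p^k,X_{M_p})$, and contributes nothing to either expansion. Subtracting gives

$$
\sum_{\alpha\in\mathrm{IN}(U_p)}\big(h_\alpha(p)-h'_\alpha(p)\big)=\mathrm I\big[X_{J_p};T_p\mid X_{M_p}\big]\ \ge\ \sum_{i\in J_p}\mathrm I[X_i;Y_i]. \tag{6}
$$

The inequality holds because the messages are independent and, for $i\in J_p$, $Y_i$ is a function of $(T_p,X_{M_p})$.

Next, let $p_1\prec\dots\prec p_m$ be a chain of elements whose sets are entered by $\alpha$. Each $T_{p_j}^k$ includes the symbols sent on $\alpha$ before step $k$, and it grows with $j$. By (5), and since conditioning cannot increase entropy,

$$
\mathrm H[S_\alpha]\ge h_\alpha(p_1)\ge h'_\alpha(p_1)\ge h_\alpha(p_2)\ge\dots\ge h'_\alpha(p_m)\ge0 .
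$$

The nonnegative differences $h_\alpha-h'_\alpha$ therefore sum to at most $\mathrm H[S_\alpha]$ along the chain. Over all elements whose sets are entered by $\alpha$, they sum to at most $\ell_\alpha\mathrm H[S_\alpha]$. Summing (6) over $p$ yields (4). ∎

**Remarks:** With no order relations, (4) is a sum of cut-set bounds. With a total order, it is an edge-cut bound of the type in [6, 8]. The quantities $h_\alpha$ are causally conditioned entropies [7]. Expanding a node's observations in time order, so as to count only new information, is also the basis of the transcript inequality for undirected networks [10]. What is added here is the telescoping of these quantities along the chains of a partial order.

By (1), (2) and (4), a strongly connected digraph is universally routable if each length function has a tight cut poset.

It is enough to construct these posets on the blocks. Indeed, take the disjoint union of tight cut posets of the blocks, and replace each set $U_p$ belonging to a block $B$ by $\kappa_B^{-1}(U_p)$. No arc outside $B$ enters this set, so the union is a cut poset for $G$. It is tight by (3). The rest of the proof therefore deals with a single ring and a fixed length function.

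### 5.4 Rings with No Backward Triples

In this subsection, $G'$ is a ring with no crossing arcs and no backward triples at all. Distances in $G'$ are written $d'$.

For each ring arc $\alpha$, mark $\ell_\alpha$ distinct points inside its segment, and call them *tokens*. Every arc will be given a list of tokens from its span.

For $s\ne t$, the spans contained in $[s,t]$ are pairwise nested or disjoint, because no arcs cross. The arcs with maximal such spans form a path $Q[s,t]$ from $s$ to $t$. Similarly, if $(u,v)$ is not a ring arc, then the arcs whose spans are maximal among those properly contained in $[u,v]$ form a path from $u$ to $v$. These arcs are the *children* of $(u,v)$.

Call $(u,v)$ *leading* if there is an arc $(v,w)$ with $w$ strictly between $u$ and $v$ in clockwise order. Define lists by induction on the size of the span.

- For a ring arc, $L(\alpha)$ is the list of its tokens in clockwise order.
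- For any other arc, concatenate the lists of its children. If the result has more than $\ell_\alpha$ entries, keep the first $\ell_\alpha$ when $\alpha$ is leading, and the last $\ell_\alpha$ otherwise. This gives $L(\alpha)$.

By induction, every arc $\alpha=(u,v)$ satisfies

$$
d'(u,v)\le|L(\alpha)|\le\ell_\alpha. \tag{7}
$$

Let $L[s,t]$ be the concatenation of the lists along $Q[s,t]$. Lists are drawn from those of children. Hence a token of $L[s,t]$ is listed by every arc whose span contains that token and is contained in $[s,t]$.

**Lemma 5.3 (Alignment).** Let $(a,z)$ and $(z,b)$ be arcs of $G'$, with $a,b,z$ distinct and in clockwise order. Then one of $L(a,z)$ and $L[a,b]$ is a prefix of the other, and one of $L(z,b)$ and $L[a,b]$ is a suffix of the other.

*Proof.* The arc $(a,z)$ is leading by definition. The arc $(z,b)$ is not. To see this, suppose there were an arc $(b,w)$ with $w$ strictly between $z$ and $b$. If $w$ is strictly between $z$ and $a$, then $(b,w)$ crosses $(a,z)$. Otherwise $az,zb,bw$ is a backward triple.

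The prefix assertion is proved by induction on the size of $[a,b]$. If the path of children of $(a,z)$ visits $b$, then it begins with $Q[a,b]$, and the assertion follows.

Otherwise some child passes over $b$. As it cannot cross $(z,b)$, it has the form $(a',z)$ with $a'$ strictly between $a$ and $b$. Then $L(a,z)$ is a prefix of the concatenation $L[a,a']\,L(a',z)$. No arc of $Q[a,b]$ crosses $(a',z)$, so $L[a,b]=L[a,a']\,L[a',b]$. The inductive hypothesis for $a',b,z$ completes the step.

The suffix assertion is the mirror image. Either the path of children of $(z,b)$ ends with $Q[a,b]$, or it consists of an arc $(z,b')$ followed by $Q[b',b]$, with $b'$ strictly between $a$ and $b$. Since $(z,b)$ is not leading, a suffix is kept, and the same induction applies. ∎

**Definition 5.4 (Open Segment).** A segment $e$ not containing the token $x$ is *open* to $x$ if $x\in L(\alpha)$ for every arc $\alpha$ of $G'$ that has $x$ in its span and $e$ in its rear. A token in $[s,t]$ is *good* for $(s,t)$ if some segment of $[t,s]$ is open to it. ◇

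**Lemma 5.5 (Counting).** For all $s\ne t$, at least $d'(s,t)$ tokens are good for $(s,t)$.

*Proof.* Number the tokens of $L[s,t]$ from $1$ to $M$. For a vertex $v$ of $Q[s,t]$, let $\nu(v)$ be the number of these tokens that precede $v$. By (7), $d'(v,v')\le\nu(v')-\nu(v)$ whenever $v$ precedes $v'$ on this path. It will be shown that each listed token which is not good saves one unit of length.

Suppose that the token $x$, with number $k$, is not good. Consider the arcs that have $x$ in their span but not in their list. Their rears cover $[t,s]$. These rears all avoid the segment of $x$, so they are pairwise nested or disjoint. The maximal ones that meet $[t,s]$ are thus disjoint and consecutive. There are at most two of them, since three would give a backward triple.

There cannot be just one. Its arc would have span within $[s,t]$, and would therefore list $x$.

Hence there are two such arcs, $(a,z)$ and $(z,b)$. Here $z$ lies strictly between $t$ and $s$, and $s,a,x,b,t$ are in clockwise order, possibly with $a=s$ or $b=t$. Both $a$ and $b$ lie on $Q[s,t]$, as no arcs cross. The token $x$ occurs in $L[a,b]$, but in neither $L(a,z)$ nor $L(z,b)$. By Lemma 5.3 and (7),

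$$
\nu(a)+d'(a,z)\ <\ k\ \le\ \nu(b)-d'(z,b). \tag{8}
$$

Assign $x$ to $z$. For each $z$ that receives a token, let $a_z$ be the vertex $a$ of the first token assigned to it, and let $b_z$ be the vertex $b$ of the last. By (8), the number of tokens assigned to $z$ is at most

$$
\Delta_z=\nu(b_z)-\nu(a_z)-d'(a_z,z)-d'(z,b_z).
$$

The sets $[a_z,b_z]$ are pairwise disjoint. Indeed, let $z$ precede $z'$ in going clockwise from $t$. Then $b_{z'}$ cannot come after $a_z$ on $Q[s,t]$, since $(a_z,z)$ would cross $(z',b_{z'})$.

Now travel from $s$ to $t$, making a detour through $z$ between each $a_z$ and $b_z$. The triangle inequality gives $d'(s,t)\le M-\sum_z\Delta_z$. The right-hand side is at most the number of good tokens. ∎

### 5.5 Tight Cut Posets for Admissible Rings

Fix an admissible ring and a length function, and place tokens as above. The return arc of a two-way segment $e$ is written $\bar e$.

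For points $x,y$ interior to different segments, let $\langle x,y\rangle$ be the clockwise interval of the circle from $x$ to $y$. The elements of the cut poset will be intervals of this kind, and $U_p$ will be the set of vertices in the interval $p$. Observe that

$$
U_{\langle x,y\rangle}\text{ separates }(s,t)\iff x\text{ lies in }[s,t]\text{ and }y\text{ lies in }[t,s]. \tag{9}
$$

In particular, an arc enters this set iff its span contains $x$ and its rear contains $y$. Two cases are distinguished.

#### 5.5.1 1st Case: Every Segment Is Two-Way

There are no chords, since a chord followed by two return arcs would be a backward triple. On each segment $e$, mark $\ell_{\bar e}$ further points, called *slots*. Take all intervals from a token to a slot on a different segment, and order them by inclusion.

The intervals with a given token form a chain, and so do those with a given slot. By (9), a ring arc is covered by the chains of its tokens, and a return arc by the chains of its slots. This is therefore a cut poset.

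Given $s\neq t$, join the $j$-th token of $[s,t]$ to the $j$-th slot of $[t,s]$, counting clockwise, for as long as both exist. No two of the resulting intervals are nested. Their number is the smaller of the lengths of the two paths from $s$ to $t$, which is $d(s,t)$. Hence the poset is tight.

#### 5.5.2 2nd Case: Some Segment Is One-Way

A *run* is a maximal sequence $e_1,\dots,e_m$ of consecutive two-way segments with $m\ge3$. The one-way segments $e_0$ and $e_{m+1}$ on either side of it are its *guards*. They may coincide.

Form $G'$ by deleting the return arcs of $e_2,\dots,e_{m-1}$ from every run. In an admissible ring, a backward triple consists of three consecutive return arcs, so $G'$ has none. Define lists, open segments and good tokens in $G'$ as in Sect. 5.4. Note that $d'\ge d$.

**Lemma 5.6 (Chords and Runs).** If the rear of a chord contains a segment or a guard of a run, then it contains all segments of the run, with the possible exception of one of $e_1$ and $e_m$.

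*Proof.* Let $v_j$ be the vertex between $e_j$ and $e_{j+1}$, for $0\le j\le m$. The head of the chord is not any $v_j$ with $j\ge2$, since the chord could then be followed by $\bar e_j,\bar e_{j-1}$ to give a backward triple. Likewise, its tail is not any $v_j$ with $j\le m-2$.

Let $\chi_j$ equal 1 if $e_j$ is in the rear, and 0 otherwise. This sequence can rise only at the head of the chord, and can fall only at its tail. Therefore

$$
\chi_0\le\chi_1\le\chi_2=\dots=\chi_{m-1}\ge\chi_m\ge\chi_{m+1}.
$$

The hypothesis gives $\chi_2=1$. If $\chi_1=\chi_m=0$, then the chord is $(v_{m-1},v_1)$, and it forms a backward triple with $\bar e_m$ and $\bar e_1$. ∎

Call a token $x$ *active* on a run if it is listed by every chord whose span contains $x$ and whose rear meets the run. Lemma 5.6 has two consequences.

- **(P1)** If $x$ is active on a run, then each guard of the run that does not contain $x$ is open to $x$. This is because a guard has no return arc, and every chord with the guard in its rear has a rear that meets the run.
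- **(P2)** If $x$ is inactive on a run, then at most one segment of the run is open to $x$. If there is one, it is $e_1$ or $e_m$, and $x$ lies outside the run. This follows by applying the lemma to a chord that witnesses inactivity, whose rear contains neither $x$ nor any segment open to $x$.

For a segment $e$ of a run, let $\rho_e$ be the number of tokens that are inactive on the run and to which $e$ is open. If $\rho_e>0$, then $\bar e$ belongs to $G'$ by (P2), and it lists all these tokens. Thus $\rho_e\le\ell_{\bar e}$.

Place $\ell_{\bar e}-\rho_e$ *slots* on each segment $e$ of a run. Also place one *marker* on every segment of the ring. All tokens, slots and markers are distinct interior points of their segments.

**The poset.** There are two kinds of element.

- A *marker element* is an interval $\langle x,y\rangle$ in which $y$ is the marker of a segment open to the token $x$. If that segment belongs to a run, then $x$ is required to be inactive on the run.
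- A *slot element* is an interval $\langle x,y\rangle$ in which $y$ is a slot of a run, and $x$ is a token on a different segment that is active on this run.

A *token step* passes from an element to a larger one with the same token. A *slot step* passes from a slot element to a larger one with the same slot. Write $p\prec q$ if a nonempty sequence of steps leads from $p$ to $q$. Every step enlarges the interval, so this is a partial order satisfying the first condition of Def. 5.1. The elements with a given token form a chain, as do those with a given slot.

**Covering by chains.** Let $\alpha$ be any arc other than a return arc of a run. If $\alpha$ enters the set of an element $\langle x,y\rangle$, then $x\in L(\alpha)$. For a marker element, this follows from (9) and openness. For a slot element, $\alpha$ is either the ring arc of $x$ or a chord, and in the latter case it follows from activity. Hence the $|L(\alpha)|\le\ell_\alpha$ chains of these tokens suffice.

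A return arc $\bar e$ of a run enters only the sets of elements that end on $e$. These are covered by $\rho_e$ singletons and $\ell_{\bar e}-\rho_e$ slot chains. Thus a cut poset has been constructed.

**Tightness.** Fix $s\ne t$. If the sets of $p$ and $q$ both separate $(s,t)$, then so does the set of every element in a sequence of steps from $p$ to $q$. By (9), all these elements end in $[t,s]$. Their end points can only move away from $t$ as the sequence proceeds.

*Suppose first that $[t,s]$ is contained in a run.* Select all the marker elements that end in $[t,s]$. There are $\rho=\sum_{e\in[t,s]}\rho_e$ of them. By (P2), their tokens are distinct and lie outside the run, hence in $[s,t]$.

Let $\mu$ be the number of tokens in $[s,t]$ that are active on the run, and let $\eta$ be the number of slots in $[t,s]$. For each $j\le\min(\mu,\eta)$, also select the interval from the $j$-th of these tokens to the $j$-th of these slots, counting clockwise.

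Every good token is either active or counted by $\rho$. Lemma 5.5 therefore gives $\rho+\mu\ge d(s,t)$. Moreover, $\rho+\eta$ is the length of the path of return arcs from $s$ to $t$, so $\rho+\eta\ge d(s,t)$. At least $d(s,t)$ elements have thus been selected, and their sets separate $(s,t)$.

The selected elements have distinct tokens. A sequence of steps from one to another must therefore include a slot step, and all its slot steps take place in this run. The first and last slot steps show that both tokens are active. Both elements would then be selected slot elements, but no two of those are nested. The selection is an antichain.

*Suppose next that $[t,s]$ is not contained in a run.* Every good token $x$ begins a marker element that ends in $[t,s]$. This is immediate unless the segment open to $x$ belongs to a run on which $x$ is active. In that event, $[t,s]$ contains a guard of the run, and (P1) supplies the element.

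For each good token, select the marker element whose end in $[t,s]$ is nearest to $t$. By Lemma 5.5, this gives at least $d(s,t)$ elements whose sets separate $(s,t)$.

Assume that two of them satisfy $\langle x,y\rangle\prec\langle x',y'\rangle$. Since $x\neq x'$, a sequence of steps between them includes a slot step. Let the last one use the slot $y^*$, in a run $R$. Then $x'$ is active on $R$, and $y^*$ precedes $y'$ in $[t,s]$.

No guard of $R$ lies between $t$ and $y^*$, for by (P1) its marker would have been selected for $x'$ in preference to $y'$. Hence every segment from $t$ to $y^*$ belongs to $R$. In particular, $R$ contains both $y$ and the slot of the first slot step. The latter makes $x$ active on $R$, so $\langle x,y\rangle$ cannot be a marker element. This contradiction shows that the selection is an antichain.

Every admissible ring therefore has a tight cut poset for every length function. By Sect. 5.3, (c) implies (a), and Thm. 4.3 is proved. ∎

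## 6 Examples

This section applies Thm. 4.3 to several families of networks, and then explains why the order of transmissions is needed in its proof.

### 6.1 Duplex Networks and Trees of Cycles

Call a connected digraph *duplex* if the opposite of each arc is also an arc. The two directions of a link have separate capacities, which need not be equal.

**Corollary 6.1.** A duplex network is universally routable iff each block of its underlying undirected graph is a single edge or a cycle.

*Proof.* Such blocks are rings without chords, and are admissible. Conversely, in a duplex ring with at least three vertices, every segment is two-way. If the ring is admissible, it has no chords, by Sect. 5.5.1. ∎

The next result shows that the trees of cycles in [12] are the only strongly connected examples if terminals may also be attached partway along a channel.

**Corollary 6.2.** All subdivisions of a strongly connected digraph are universally routable iff each of its blocks is a directed cycle.

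*Proof.* Directed cycles are admissible, and remain directed cycles when subdivided. Conversely, each block must be a ring. If it has an arc that is not a ring arc, then subdividing that arc creates a subdivision of $\Theta_0$. ∎

### 6.2 Fans and Wheels

Consider a line $v_1\to\dots\to v_k$ in which every vertex has arcs to and from a hub $z$. With the cycle $z,v_1,\dots,v_k$, no arcs cross. Every arc that is not a ring arc meets $z$, so any walk of three such arcs contains two opposite arcs. Their rears already cover the circle, and the walk is not a backward triple. This network is therefore universally routable.

If $k\ge3$ and the arc $(v_k,v_1)$ is added, the property is lost. The cycle $v_1,\dots,v_k$ and the path $v_1\to z\to v_3$ form a subdivision of $\Theta_0$.

### 6.3 The Role of Causality

Take the duplex ring on the vertices $0,\dots,4$. Let vertex $j$ send a uniform bit $X_j$ to vertex $j+2 \pmod 5$. Assign the following capacities and signals.

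| Arc of capacity 1 | Signal | Arc of capacity 2 | Signal |
|---|---|---|---|
| $0\to1$ | $X_4$ | $1\to0$ | $(X_1,X_3)$ |
| $2\to1$ | $X_3$ | $1\to2$ | $X_1$ |
| $2\to3$ | $X_0\oplus X_1\oplus X_2$ | $3\to2$ | $(X_0\oplus X_2,\ X_3)$ |
| $4\to3$ | $X_0\oplus X_2$ | $3\to4$ | $X_0\oplus X_1\oplus X_2$ |
| $4\to0$ | $X_4$ | $0\to4$ | $(X_0,X_1)$ |

Every sink can recover its bit. The assignment is also setwise causal in the sense of [12]: for each vertex set, the signals sent by its vertices are functions of the signals entering it and the messages originating in it.

To check this, note that the uncoded bits are simply forwarded along paths. The four sums lie on the closed walk $2\to3\to4\to3\to2$. Each is obtained from the preceding one, with $X_1$ added at vertices 2 and 4. A set that omits any of $2,3,4$ breaks this loop, and a set that contains all three knows $X_0,X_1,X_2$ directly.

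Now give length 1 to the arcs of capacity 1, and length 0 to the others. The five source-sink distances are $1,1,1,1,2$, so (2) would require $5\ge6$. The unit rates are not routable, and by Thm. 4.3 they are not achievable by causal codes. Hence no bound that holds for all setwise causal signals can prove the theorem, even on this ring.

## 7 Conclusion

The strongly connected digraphs on which causal network coding never improves upon routing, for any unicast placement and any capacities, have been determined. They are those with no subdivision of four small obstructions, or equivalently those whose blocks are admissible rings. On these topologies, the achievable region is always the multicommodity flow polytope.

Strong connectivity cannot be omitted from the statement. Each obstruction contains a cycle, so the acyclic butterfly contains none of them, yet it has a coding advantage. The cut-poset bound, however, holds on every digraph and for every placement. A natural next step is to determine for which prescribed placements it matches the length criterion.
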